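# Order-invariant martingale posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A martingale posterior built from a fixed sequence of copulas generally depends on the order in which the sample is read. We ask whether the copulas can be chosen to remove this dependence exactly, while the predictive remains nonparametric and keeps a density. We show that they can, by introducing the *jump copulas*. Their predictive has a closed form that is symmetric in the data, although it arises from no prior, and the Bayesian bootstrap is a limiting case. We then prove a converse for copulas that are smooth on each side of the diagonal. Under a non-degeneracy condition, an order-invariant update either is confined to a location–scale family or has the same jump structure as ours. With suitable tuning, the new predictive is consistent at every density. Its martingale posterior is carried by continuous distributions and, under a Kullback–Leibler condition, gives credible bands with exact asymptotic coverage.

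Keywords: Bayesian bootstrap; Copula; Martingale; Permutation invariance; Predictive resampling

## 1 Introduction

The labels of an i.i.d. sample carry no information, and a Bayesian posterior ignores them. The martingale posterior of Fong, Holmes and Walker (2023) need not. It replaces the likelihood and prior with a sequence of predictive distribution functions $P_n$. For continuous data, their densities are generated by the update of Hahn et al. (2018),
$$p_{n}(y)=c_{n}\{P_{n-1}(y),P_{n-1}(y_{n})\}\,p_{n-1}(y),\tag{1.1}$$
where the copula densities $c_1,c_2,\ldots$ are fixed in advance. Every such sequence gives a martingale, and a posterior draw needs only independent uniform variables. However, shuffling $y_{1:n}$ usually changes $p_n$. Fong et al. (2023, Section 4.5.3) therefore average over ten random orderings.

Can the copulas be chosen so that there is nothing to average? Two kinds of example are known, both exchangeable. Some conjugate models have the form (1.1), but they are parametric. The Dirichlet process has a copula update, but its predictive has atoms.

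We find a third kind. Let $F_n$ be the empirical distribution function, and fix $q>1$ and $a\ge0$. We construct copulas for which (1.1) is solved by
$$\frac{q^{(a+n)P_n(y)}-1}{q^{a+n}-1}=\frac{\int_{-\infty}^y q^{aP_0+nF_n}\,dP_0}{\int_{-\infty}^{\infty} q^{aP_0+nF_n}\,dP_0}.$$
The data enter only through $F_n$. Each copula density jumps by the factor $q$ across the diagonal. We will see that, under regularity conditions, a nonparametric order-invariant update must have such a jump.

Section 2 sets out the problem and reviews related work. Section 3 introduces the jump copulas and compares them with the Bayesian bootstrap. Section 4 contains the converse and the statistical theory, and Section 5 discusses limitations.

## 2 Order invariance for copula updates

### 2.1 The commutation identity

Let $P_0$ have a positive density $p_0$ on an open interval, which is the sample space. Write $H_n(u,v)=\int_0^u c_n(s,v)\,ds$, so that (1.1) reads $P_n(y)=H_n\{P_{n-1}(y),P_{n-1}(y_n)\}$.

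**Definition 1 (Order invariance).** The update is *order-invariant* if $P_n$ is a symmetric function of $y_{1:n}$ for every $n$.

Adjacent transpositions generate all permutations, and each $P_{n-1}$ maps onto $(0,1)$. Order invariance is therefore equivalent to the following identity for every $n$, where $g_x=H_n(\cdot,x)$ and $h_x=H_{n+1}(\cdot,x)$:
$$h_{g_x(y)}\circ g_x=h_{g_y(x)}\circ g_y,\qquad x,y\in(0,1).\tag{2.1}$$

Predictive resampling draws $Y_{i+1}\sim P_i$ for $i\ge n$. The variables $V_{i+1}=P_i(Y_{i+1})$ are independent uniforms, so
$$P_N=\Psi_N\circ P_n,\qquad \Psi_n(u)=u,\qquad \Psi_{i+1}(u)=H_{i+1}\{\Psi_i(u),V_{i+1}\}.$$
We identify distribution functions with their measures. The $\Psi_N$ converge weakly, almost surely, to a random distribution $\Psi_\infty$ with $E[\Psi_\infty(A)\mid V_{n+1:N}]=\Psi_N(A)$ for every Borel set $A$ (Berti et al., 2004). The martingale posterior is the law of $P_\infty=\Psi_\infty\circ P_n$. It depends on the data only through $P_n$, so it inherits order invariance.

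### 2.2 Related work

Fortini et al. (2000) show that exchangeability amounts to two symmetries: the predictive is symmetric in the past, and the conditional law of the next two observations is symmetric. We keep the first and weaken the second to the martingale property. Hahn et al. (2018) compute the copulas of the conjugate normal, exponential and multinomial models. Permutation averaging for recursive estimators is studied by Tokdar et al. (2009) and Dixit and Martin (2019).

Symmetric nonparametric predictives with densities are available if another requirement is dropped. Dirichlet process mixtures have copulas that depend on the past data. Kernel estimators lose the martingale property (West, 1991), as does the interpolated Hill predictive of Bissiri et al. (2026). Battiston and Cappello (2025) develop predictive inference without that property.

The closest antecedent we know of for our converse is Stöber et al. (2013). They determine which Archimedean copulas and normal scale mixtures have conditional copulas that do not depend on the conditioning values. We assume no parametric form and no symmetry of the copulas, and we allow a discontinuity.

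On the frequentist side, Lo (1987) establishes the large-sample validity of the Bayesian bootstrap. Frazier and Wang (2026) show that calibration of a predictive posterior depends on the predictive used and can fail. Wang et al. (2026) address this by bagging.

Some of our ingredients have appeared elsewhere. Copula densities that are periodic in $u-v$ are discussed by Alfonsi and Brigo (2005). The exponential change of variable $L_m$ below is the one that conjugates certain two-slope circle maps to rotations (Boshernitzan, 1993). Identity (2.1) is a time-dependent form of the cycle set law of Rump (2005).

## 3 Recursive predictives with jump copulas

### 3.1 The jump copula update

Fix $q>0$ with $q\ne1$, and $a\in\mathbb R$. For real $m$ and $s\in[0,1]$, let
$$L_m(s)=\frac{\int_0^s q^{mt}\,dt}{\int_0^1 q^{mt}\,dt},\qquad G_m=L_{m+1}^{-1}\circ L_m,\qquad \gamma_m=G_m'.$$
Then $\gamma_m$ is a positive probability density on $[0,1]$. Write $\langle x\rangle$ for the fractional part of $x$.

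**Definition 2 (Jump copulas).** For $n\ge0$, set $c_{n+1}(u,v)=\gamma_{a+n}(\langle u-v\rangle)$.

**Theorem 1.** *The $c_n$ are copula densities, and their update is order-invariant. With $m=a+n$ and $M_n=aP_0+nF_n$,*
$$L_m\{P_n(y)\}=\frac{\int_{-\infty}^y q^{M_n}\,dP_0}{\int_{-\infty}^\infty q^{M_n}\,dP_0}.\tag{3.1}$$
*The sequence $Y_1,Y_2,\ldots$ with these predictives is conditionally identically distributed but not exchangeable.*

**Example 1.** Let $P_0$ be uniform on $(0,1)$, with $a=0$ and $q=2$. For $u\ge v$,
$$2^{H_1(u,v)}=\frac{2(1+u-v)}{2-v},\qquad 4^{H_2(u,v)}=\frac{4(3\cdot2^{u-v}-2)}{3\cdot 2^{1-v}-2}.$$
If we observe $1/4$ and then $1/3$, the second step for $P_2(1/2)$ has $(2^u,2^v)=(10/7,\,26/21)$. In the opposite order it has $(2^u,2^v)=(7/5,\,23/20)$. Both give $4^{P_2(1/2)}=76/37$, in agreement with (3.1).

### 3.2 Comparison to the Bayesian bootstrap

From now on, except in Section 4.1, we take $a\ge0$, $n\ge1$ and $\varepsilon=\log q>0$. Replacing $q$ by $1/q$ gives the mirror image. For $m>0$, direct differentiation gives
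$$\gamma_m(s)=\frac{m}{m+1}+\frac{k_m(s)}{m+1},\qquad k_m(s)=\frac{m\,b_m}{q^{ms}-b_m},\qquad b_m=\frac{q^{m+1}-q^m}{q^{m+1}-1}.\tag{3.2}$$
Here $k_m$ is a probability density. The new observation thus receives weight $\alpha_{n+1}=1/(a+n+1)$, as in the urn of Blackwell and MacQueen (1973). On the probability scale, viewed as a circle, this weight is spread to the right of the observation.

As $q\to\infty$, Laplace's method in (3.1) gives $P_n\to M_n/m$ away from the data points. This is the Dirichlet process predictive, and for $a=0$ it is that of the Bayesian bootstrap (Rubin, 1981). As $q\to1$, we have $P_n\to P_0$.

For finite $q$, let $\mu=a\,\mathrm{Leb}+\sum_{i\le n}\delta_{P_0(y_i)}$ on the circle $\mathbb R/\mathbb Z$. Let $D_n(\delta)$ be the largest fraction of the points $P_0(y_i)$ that lie in an arc of length $\delta$.

**Proposition 1.** *Let $R(u)=\int_0^1q^{-\mu(u-s,\,u]}\,ds$. Then*
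$$p_n(y)=\frac{1-q^{-m}}{\varepsilon m\,R\{P_0(y)\}}\;p_0(y),\tag{3.3}$$
*and for every dataset and every $\delta\in(0,1]$,*
$$\|P_n-F_n\|_\infty\le D_n(\delta)+\frac{2a+\varepsilon^{-1}\log(1/\delta)}{n}.\tag{3.4}$$

When $a=0$, $R(u)$ is the sum of the successive spacings to the left of $u$ with weights $1,q^{-1},q^{-2},\ldots$. So $p_n$ is a one-sided nearest-neighbour estimate that uses about $1/\varepsilon$ neighbours, integrates to one and is exactly a martingale.

### 3.3 Practical considerations

Once the data are sorted, the integrals in (3.1) are cumulative sums of elementary terms. Fitting therefore takes $O(n\log n)$ operations, against $O(n^2)$ per permutation for the Gaussian copula. The bandwidth parameter $q$ may be chosen according to $n$. It is then held fixed for both fitting and resampling.

## 4 Theory

We first show that the structure of Section 3 is forced, and then study its statistical behaviour. The proofs are in the Appendix.

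### 4.1 Characterization of order-invariant updates

**Condition 1 (Regularity).** Each $H_n$ is continuous on $(0,1)^2$, and $H_n(\cdot,v)$ maps $(0,1)$ onto itself. On each of $\{u\le v\}$ and $\{u\ge v\}$, it is $C^\infty$ up to the diagonal, with $\partial_uH_n>0$.

**Condition 2 (Non-degeneracy).** If $c_1$ is continuous, then neither $\partial_vH_1(u,v)|_{u=v}$ nor $\frac{d}{dv}H_1(v,v)$ vanishes anywhere.

Nothing is assumed at the edges of the square. Both conditions hold for the jump copulas and for the Gaussian mixtures of Fong et al. (2023).

**Theorem 2.** *Suppose that the update is order-invariant and that Conditions 1 and 2 hold. Then $c_n(v+,v)/c_n(v-,v)$ is a constant $q$, the same for all $n$ and $v$. Moreover, there are smooth functions $\tau_n$ on $(0,1)$, with $\tau_n'>0$ and not depending on the data, such that, as functions of $y\notin\{y_1,\dots,y_n\}$,*
$$\tau_n'\{P_n(y)\}\,p_n(y)\ \propto\ q^{nF_n(y)}\,\tau_0'\{P_0(y)\}\,p_0(y).\tag{4.1}$$

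*(a) If $q=1$, then $\tau_n\circ P_n$ is an affine function of $t=\tau_0\circ P_0$. The continuous, strictly increasing distribution functions at which $P_n$ is consistent all lie in a single location–scale family for $t(Y)$.*

*(b) If $q\neq1$ and $\tau_0$ is bounded, then $P_n=\phi_n\circ P_n^*$, where $P_n^*$ is a jump copula predictive and the maps $\phi_n$ do not depend on the data. Boundedness holds if both branches of $c_1$ extend to positive smooth functions on the closed triangles.*

*(c) If $q\ne1$ and each $c_n$ is a function of $u-v$, then the $c_n$ are exactly the jump copulas, for some $a\in\mathbb R$.*

By (a), no choice of weights, correlations or smooth copula family satisfying these conditions gives an order-invariant nonparametric method. A kink on the diagonal does not help either. Once there is a jump, (4.1) says that every observation acts in the same way: on the scale $\tau_n$, it multiplies the density to its right by $q$.

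### 4.2 Martingale posteriors for jump copulas

**Theorem 3.** *For the jump copulas, the following hold.*

*(a) For any data, $P_\infty$ is almost surely continuous, and almost surely singular with respect to Lebesgue measure.*

*(b) If $n\to\infty$ and $n\varepsilon\to\infty$, then $Z_n(u)=\sqrt n\{\Psi_\infty(u)-u\}$ converges in law in $C[0,1]$ to a Brownian bridge $\mathbb B$.*

Thus every $P_N$ has a density, while the limit has neither atoms nor a density.

### 4.3 Frequentist consistency and coverage

Now let $Y_{1:n}$ be i.i.d. from $F_0$, with density $f_0$ on the sample space. We keep $a$ fixed and allow $\varepsilon$ to depend on $n$.

**Theorem 4.** *For the jump copulas, the following hold.*

*(a) If $\varepsilon\to0$ and $n\varepsilon\to\infty$, then $E\int|p_n-f_0|\to0$ for every $f_0$.*

*(b) Suppose either that $\varepsilon$ is fixed and $\int f_0\log(f_0/p_0)<\infty$, or that $f_0/p_0$ is bounded and $\varepsilon\sqrt n/\log n\to\infty$. Then $\sqrt n\,\|P_n-F_n\|_\infty\to0$ in probability.*

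*(c) Under either assumption in (b), the martingale posterior law of $\sqrt n(P_\infty-F_n)$ converges weakly for the uniform norm, in probability, to the law of $\mathbb B\circ F_0$. If $r_n$ is the posterior $(1-\eta)$-quantile of $\|P_\infty-P_n\|_\infty$, with $0<\eta<1$, then the band $P_n\pm r_n$ contains $F_0$ with probability tending to $1-\eta$.*

For the Gaussian copula, Fong et al. (2023, Theorem 7) state consistency when $f_0/p_0$ is bounded, and they leave concentration of the posterior open. Under the same assumption, the single choice $\varepsilon=n^{-1/3}$ gives a consistent density, root-$n$ concentration of the distribution function and calibrated bands.

## 5 Discussion

Order dependence is not an unavoidable cost of giving up exchangeability. Within the class of Theorem 2, it is the cost of asking a nonparametric update to be smooth across the diagonal.

The jump copulas have drawbacks of their own. The kernel is one-sided, and it wraps from the extreme right tail to the extreme left. By Theorem 4 this has no first-order effect on the distribution function, but it makes the method unsuitable for extreme quantiles. By Theorem 3(a), uncertainty about a density must be reported at a finite horizon $N$ or after smoothing. We have not carried out numerical comparisons.

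In $\mathbb R^d$, one can apply the update after any measure isomorphism that takes $P_0$ to the uniform law on $(0,1)$, such as one built from a space-filling curve. Order invariance, the martingale property and Theorem 4(a) carry over at once. We leave open whether the autoregressive and regression updates of Fong et al. (2023) have order-invariant analogues, which maps $\phi_n$ can occur in Theorem 2(b), and what happens without Condition 2.

## Appendix A Proofs

### A.1 Theorem 1

Rotations and reflections of the circle preserve Lebesgue measure, so $c_{n+1}$ has uniform margins. This gives the martingale property, and hence conditional identity in distribution.

Differentiating $L_{m+1}\circ G_m=L_m$ gives
$$q^{(m+1)G_m(s)}\gamma_m(s)\propto q^{ms}.$$
For $s=\langle u-v\rangle$, we have
$$s=u-v+1-\mathbf 1(u\ge v),\qquad G_m(s)=H_{n+1}(u,v)+G_m(1-v)-\mathbf 1(u\ge v).$$
Substituting, we obtain
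$$q^{(m+1)H_{n+1}(u,v)}\,c_{n+1}(u,v)=C(v)\,q^{mu+\mathbf 1(u\ge v)}.\tag{A.1}$$
Put $u=P_n(y)$ and $v=P_n(y_{n+1})$, and multiply by $p_n(y)$. Induction gives $q^{(a+n)P_n}p_n\propto q^{M_n}p_0$. Integrating and normalizing gives (3.1).

Finally, $\gamma_a(0)=q\gamma_a(1)$. So $c_1$, which is the copula density of $(Y_2,Y_1)$, is not symmetric near the diagonal. ∎

### A.2 Proposition 1

By the change of variable $u=P_0(y)$, we may take $P_0$ uniform. Let $J(u)=\int_0^uq^{M_n}$. Splitting the integral that defines $R(u)$ at $s=u$ gives
$$q^{m+M_n(u)}R(u)=q^mJ(u)+J(1)-J(u)=J(1)\,q^{mP_n(u)},$$
where the second equality is (3.1). Differentiating (3.1) gives $\varepsilon m\,p_nq^{mP_n}=(q^m-1)q^{M_n}/J(1)$, and (3.3) follows.

The same display shows that $mP_n(u)-M_n(u)=\varepsilon^{-1}\log\{R(u)/R(0)\}$. Everywhere,
$$\delta\, q^{-a-nD_n(\delta)}\le R\le1 .$$
Hence $|mP_n-M_n|\le a+nD_n(\delta)+\varepsilon^{-1}\log(1/\delta)$. Together with $|M_n-mF_n|\le a$ and $m\ge n$, this proves (3.4). ∎

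### A.3 Theorem 2

We will find $q$ and $\tau_n$ such that, for $u\neq v$,
$$\tau_n'\{H_n(u,v)\}\,c_n(u,v)=C_n(v)\,q^{\mathbf 1(u\ge v)}\,\tau_{n-1}'(u).\tag{A.2}$$
Then (4.1) follows by induction, as in Section A.1. We use the notation $g,h$ of (2.1).

**Step 1: the jump is constant.** For a continuous, increasing, piecewise smooth function $F$, define
$$j_x(F)=\frac{F'(x+)}{F'(x-)},\qquad \Gamma_x(F)=\frac1{j_x(F)}\frac{F''(x+)}{F'(x+)}-\frac{F''(x-)}{F'(x-)}.$$
Let $\varphi$ be a smooth increasing local diffeomorphism. By the chain rule, both quantities are unchanged when $F$ is replaced by $\varphi\circ F$, while
$$j_x(F\circ\varphi)=j_{\varphi(x)}(F),\qquad \Gamma_x(F\circ\varphi)=\Gamma_{\varphi(x)}(F)\,\varphi'(x)+\Big\{\frac1{j_{\varphi(x)}(F)}-1\Big\}\frac{\varphi''(x)}{\varphi'(x)}.$$
Let $q_n(x)$ and $\Gamma_n(x)$ be their values for $F=H_n(\cdot,x)$. These are smooth functions of $x$.

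For $x\ne y$, the map $h_{g_x(y)}$ is smooth near $g_x(x)$, and $g_y$ is smooth near $x$. Applying $j_x$ and $\Gamma_x$ to (2.1) therefore gives
$$q_n(x)=q_{n+1}\{g_y(x)\},\tag{A.3}$$
$$\Gamma_n(x)=\Gamma_{n+1}\{g_y(x)\}\,g_y'(x)+\Big\{\frac1{q_n(x)}-1\Big\}\frac{g_y''(x)}{g_y'(x)}.\tag{A.4}$$

Differentiating (A.3) in $x$ and in $y$ shows that $q_n'(x)\,\partial_yg_y(x)=0$. Suppose $q_n'(x)\ne0$. Then $\partial_vH_n$ vanishes at $(x,x)$ on both branches. The branches agree along the diagonal, so they have the same $(\partial_u+\partial_v)H_n$ there, and hence $q_n(x)=1$.

Thus $q_n=1$ on the open set $\{q_n'\ne0\}$, which must then be empty. So $q_n$ is constant, and by (A.3) the constant $q$ does not depend on $n$.

**Step 2: the case $q\ne1$.** Choose increasing $\tau_{n-1}$ with $\tau_{n-1}''/\tau_{n-1}'=\Gamma_n/(q^{-1}-1)$. Then (A.4) says that $(\tau_n\circ g_y)'/\tau_{n-1}'$ has zero logarithmic derivative on each side of $y$. It jumps by the factor $q$ at $y$, which proves (A.2).

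**Step 3: if $q=1$, every $H_n$ is smooth.** Suppose that $k\ge2$ is the least order for which some $\partial_u^kH_n$ jumps somewhere on the diagonal. Let $\Delta_n(x)$ be this jump at $(x,x)$, divided by $c_n(x,x)$. Lower derivatives do not jump, so the chain rule applied to (2.1) gives
$$\Delta_n(x)=\Delta_{n+1}\{g_y(x)\}\,g_y'(x)^{k-1}.$$
This holds for $x\ne y$, and by continuity for $x=y$.

If $\Delta_n(y)\neq0$, then near $y$ the $C^1$ function $g_y$ solves a smooth first-order differential equation. It is therefore smooth at $y$, so $\Delta_n(y)=0$, a contradiction. Hence all $u$-derivatives of the two branches agree on the diagonal. Differentiating along the diagonal shows that all mixed derivatives agree too.

**Step 4: a differential identity in the smooth case.** In Steps 4 and 5, numerical subscripts on functions of two variables denote partial derivatives. Define
$$X(x,z)=\frac{\partial_xg_x(z)}{g_x'(z)},\qquad \beta(x)=1+X(x,x),\qquad W(x,z)=\frac{X(x,z)}{\beta(x)},\qquad w(x)=W(x,x),$$
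and use tildes for the same objects built from $h$. In this step we assume that $\beta$ has no zero. For $n=1$, Condition 2 says that neither $\beta$ nor $w$ has a zero.

Let $S(x,y,z)$ be either side of (2.1) evaluated at $z$, and put $A=\partial_xS/\partial_zS$ and $B=\partial_yS/\partial_zS$. The left side of (2.1) gives
$$B=\tilde X\{g_x(y),g_x(z)\}\frac{g_x'(y)}{g_x'(z)},\qquad A=X(x,z)+X(x,y)B,$$
and the right side gives $B=X(y,z)+X(y,x)A$. With $d=1-X(x,y)X(y,x)$, it follows that
$$d\,B=X(y,z)+X(y,x)X(x,z).$$
At $z=y$ this reads $d\,\tilde\beta\{g_x(y)\}=\beta(y)$. So $d$ and $\tilde\beta$ have no zero, and
$$K:=\tilde W\{g_x(y),g_x(z)\}\frac{g_x'(y)}{g_x'(z)}=W(y,z)+W(y,x)X(x,z).\tag{A.5}$$

Since $\partial_xg_x=X(x,\cdot)\,g_x'$, the definition of $K$ implies
$$\partial_xK=\partial_y\{X(x,y)K\}+X(x,z)\,\partial_zK-X_2(x,z)K .$$
Insert the right side of (A.5) and use $w'=\beta'/\beta^2$. The result is $\mathcal R(x,y,z)=-X(x,z)\,\mathcal R(x,y,x)$, where
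$$\mathcal R(x,y,z)=\partial_y\{W(x,y)W(y,z)\}-\partial_x\{W(y,x)W(x,z)\}+W(x,z)W_2(y,z)-W_2(x,z)W(y,z),$$
so that $\mathcal R(x,y,x)=\partial_y\{W(x,y)W(y,x)\}-w'(x)W(y,x)$. Taking $z=x$ gives $\beta(x)\mathcal R(x,y,x)=0$. Hence $\mathcal R\equiv0$.

**Step 5: solving the identity for $n=1$.** We show that there is a smooth $t$, with $t'>0$, such that
$$W(x,z)\,t'(z)\ \text{ is an affine function of }t(z)\text{ for every }x.\tag{A.6}$$

Reparametrizing both arguments of $g$ by an increasing diffeomorphism $\sigma$ multiplies $W$ by $\sigma'(z)/\sigma'(x)$. This preserves (2.1), Step 4 and the form of the claim. By taking $\sigma''(y)/\sigma'(y)=-W_2(y,y)/w(y)$, we may assume that $W_2(y,y)=0$ for all $y$. Put
$$\lambda=w'/w,\qquad r(y,z)=W_1(y,z)-\lambda(y)W(y,z),\qquad \omega(y)=r_2(y,y),\qquad\kappa(y)=r_{22}(y,y).$$
Then $r(y,y)=0$ and $W_{22}(y,y)=-\omega(y)$.

Write $u=W(x,\cdot)$, $u_k=u^{(k)}(y)$ and $Q=u_2+\lambda(y) u_1+\lambda'(y)u_0$. Applying $\partial_y-\lambda(y)$ to $\mathcal R=0$ gives
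$$\partial_x\{r(y,x)u(z)\}=Q\,W(y,z)+2u_1r(y,z)+u_0r_1(y,z)+u(z)r_2(y,z)-u'(z)r(y,z).$$
Let $Tf=\partial_x\{r(y,x)f\}$. Differentiate zero, one and two times in $z$, and set $z=y$. With all coefficients evaluated at $y$, this gives
$$Tu_0=wQ,\qquad Tu_1=2\omega u_1+\omega'u_0,\qquad Tu_2=-\omega Q-\omega u_2+3\kappa u_1+\kappa'u_0.\tag{A.7}$$
At $x=y$ we have $Tf=\omega f$ and $(u_0,u_1,u_2)=(w,0,-\omega)$. The three equations then reduce to
$$w\lambda'=2\omega,\qquad\omega'=0,\qquad w\kappa'=-\omega^2 .$$
In particular, $\omega$ is constant.

*Suppose $\omega=0$.* Then $\lambda'=0$ and $Tu_1=0$, so $r(y,x)u_1\equiv0$. On the open set where $u_1\ne0$ we have $r(y,x)=0$. Hence $Q=0$ there, which means $\partial_y\{w(y)u_1\}=0$.

For fixed $x$, the continuous function $y\mapsto w(y)u_1$ is thus locally constant where it is non-zero, and it vanishes at $y=x$. It vanishes everywhere, and (A.6) holds with $t(z)=z$.

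*Suppose $\omega\neq0$.* Let $\theta=-\kappa/\omega$, so that $\theta'=\omega/w$, and choose $t$ with $t''=\theta t'$ and $t'>0$. Put
$$\nu=(u'+\theta u)'(y)=u_2+\theta u_1+\theta'u_0 .$$
Since $u'+\theta u=(ut')'/t'$, the claim (A.6) is equivalent to $\nu\equiv0$. From (A.7) we get $T\nu=-\omega\nu$, and therefore
$$\partial_x\big[\{r(y,x)\nu\}^2\big]=-2\omega\, r(y,x)\,\nu^2 .\tag{A.8}$$

Fix a compact subinterval $I$ of the domain, and let $\Sigma_\delta=\{(x,y)\in I^2:|x-y|\le\delta\}$. The function $r(y,x)/\{\omega(x-y)\}$ extends continuously by $1$ on the diagonal. The set of $\delta\ge0$ for which it is positive on $\Sigma_\delta$ is a relatively open interval containing $0$.

Take $\delta>0$ in this set. By (A.8), on $\Sigma_\delta$ the function $x\mapsto\{r(y,x)\nu\}^2$ is largest at $x=y$, where it vanishes. So $\nu=0$ on $\Sigma_\delta$. There $W(y,x)t'(x)$ is affine in $t(x)$, with coefficients smooth in $y$, and so the same is true of $r(y,x)t'(x)$. Its value and slope at $x=y$ give
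$$r(y,x)=\omega\,\frac{t(x)-t(y)}{t'(x)}\quad\text{on }\Sigma_\delta .$$
This formula passes to limits in $\delta$ and implies positivity, so the set of such $\delta$ is also closed. Hence $\nu=0$ on $I^2$, and (A.6) follows.

**Step 6: induction in the smooth case.** Return to the original coordinate and let $\tau_0=t$. Suppose that at stage $n$ the function $\beta$ has no zero and (A.6) holds with $\tau_{n-1}$ in place of $t$.

For fixed $\zeta$, the point $z=g_x^{-1}(\zeta)$ satisfies $dz/dx=-X(x,z)$. So $\tau_{n-1}(z)$ solves a linear differential equation in $x$ whose coefficients do not involve $\zeta$. Hence $\tau_{n-1}\circ g_x^{-1}$ is an affine function of $\tau_n:=\tau_{n-1}\circ g_{1/2}^{-1}$. This is (A.2) with $q=1$.

By Step 4, $\tilde\beta$ has no zero. By (A.5) with $x=1/2$, the function $\tilde W$ satisfies (A.6) with $\tau_n$. This completes the induction and the proof of (4.1).

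**Step 7: parts (a)–(c).** For (a), integrate (4.1). It follows that ratios of differences of $t\circ P_n^{-1}$, taken at fixed probability levels, do not depend on the data. If $P_n$ is consistent at a continuous, strictly increasing $F$, these ratios converge to those of $t\circ F^{-1}$. They determine $t\circ F^{-1}$ up to an affine map.

For (b), (4.1) shows that every $\tau_n$ is bounded, so we may normalize each to map onto $(0,1)$. Integrating (4.1) gives $\tau_n\circ P_n=L_n\circ P_n^*$, where $P_n^*$ is given by (3.1) with $a=0$ and initial distribution $\tau_0\circ P_0$. If $c_1$ extends as stated, then $\Gamma_1$ is bounded, and so is $\tau_0$.

For (c), each $\Gamma_n$ is constant, so $\tau_n'(u)\propto q^{m_nu}$ for some real $m_n$. Since $c_n$ is a function of $u-v$, differentiating $\int_0^1c_n(u,v)\,du=1$ in $v$ gives $c_n(0+,v)=c_n(1-,v)$. Letting $u\to0$ and $u\to1$ in (A.2) then gives $m_n=m_{n-1}+1$. So (A.2) is the equation (A.1) of the jump copulas with $a=m_0$. Together with the boundary values $0$ and $1$, that equation determines $H_n$. ∎

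### A.4 Theorem 3

Let $A\subset[0,1]$ be an interval of length $\delta$, and let $x_i$ be its mass under $\Psi_i$. By (3.2),
$$x_{i+1}-x_i=\alpha_{i+1}(K_{i+1}-x_i).$$
Here $K_{i+1}$ is the probability, over an independent $S_i\sim k_{a+i}$, that $\langle V_{i+1}+S_i\rangle$ lies in the image of $A$ under the map $\Psi_i$. So $K_{i+1}\in[0,1]$, and its mean given the past is $x_i$. Also, $\sum_{i>n}\alpha_i^2\le1/n$.

**Continuity.** Each copula density is bounded, so $K_i\le\min(1,C_i\delta)$ for constants $C_i$ that do not depend on $A$. As $EK_i=\delta$,
$$Ex_\infty^2\le\delta^2+\delta\sum_{i>n}\alpha_i^2\min(1,C_i\delta)=o(\delta)\qquad(\delta\to0).$$
Summing over a partition into $1/\delta$ intervals shows that the largest atom of $\Psi_\infty$ has zero second moment.

**Singularity.** We use the affinity argument of Kakutani (1948). The density of $\Psi_N$ is
$$\psi_N(u)=\prod_{i=n}^{N-1}\gamma_{a+i}(\langle\Psi_i(u)-V_{i+1}\rangle),$$
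and for fixed $u$ the arguments are independent uniforms. So $E\sqrt{\psi_N(u)}=\prod_i\int\sqrt{\gamma_{a+i}}$.

Since $b_m\ge1-q^{-1}$, for $s\le1/m$ we have
$$\gamma_m(s)\ge\frac m{m+1}\,\frac1{1-q^{-1}+q^{-2}},$$
which exceeds $1$ by a fixed amount for large $m$. Hence $1-\int\sqrt{\gamma_m}=\frac12\int(\sqrt{\gamma_m}-1)^2\ge c/m$ for some $c>0$, and $E\sqrt{\psi_N(u)}\to0$.

The density $\psi$ of the absolutely continuous part of $\Psi_\infty$ satisfies $E[\psi(u)\mid V_{n+1:N}]\le\psi_N(u)$ for almost every $u$. Jensen's inequality then gives $\psi=0$. Both properties pass to $P_\infty$, because $P_n$ has a positive density.

**Finite-dimensional limits.** From (3.2), $k_m(s+s')\le q^{-ms'}k_m(s)$. So $\Pr(S_i>s')\le e^{-n\varepsilon s'}$ and $ES_i\le1/(n\varepsilon)$. For $A=[0,u]$, it follows that
$$E|K_{i+1}-\mathbf 1(V_{i+1}\le u)|\le2ES_i+E|x_i-u|\le\frac2{n\varepsilon}+\frac1{\sqrt n}.$$
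The quantity inside the first expectation is at most $1$, so the bound also holds for its square. By orthogonality of martingale differences,
$$E\Big[Z_n(u)-\sqrt n\sum_{i>n}\alpha_i\{\mathbf 1(V_i\le u)-u\}\Big]^2\le\frac2{n\varepsilon}+\frac1{\sqrt n}\to0 .$$
Since $n\sum_{i>n}\alpha_i^2\to1$, Lindeberg's theorem gives the finite-dimensional laws of $\mathbb B$.

**Tightness.** The conditional second and fourth moments of $K_{i+1}-x_i$ are at most $x_i$, so $Ex_i^2\le\delta^2+\delta/n$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that, for martingale differences $\xi_i$,
$$E\Big(\sum\xi_i\Big)^4\le C\,E\Big(\sum E[\xi_i^2\mid\text{past}]\Big)^2+C\sum E\xi_i^4 .$$
It gives $n^2E(x_\infty-\delta)^4\le C(\delta^2+2\delta/n)$. Hence
$$E|Z_n(u)-Z_n(u')|^4\le3C|u-u'|^2\qquad\text{whenever }|u-u'|\ge1/n.$$

The linear interpolant of $Z_n$ on the grid $\{j/n\}$ then satisfies such a bound for all $u,u'$, so it is tight by Kolmogorov's criterion. As $\Psi_\infty$ is monotone, $Z_n$ differs from its interpolant by at most
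$$n^{-1/2}+\max_j|Z_n((j+1)/n)-Z_n(j/n)|.$$
The fourth moment of this maximum is at most $3C/n$, which completes the proof. ∎

### A.5 Theorem 4

We may again take $P_0$ uniform.

**(a)** Let $u$ be a Lebesgue point of $f_0$ with $f_0(u)>0$. There is $c>0$ such that the arc $(u-s,u]$ has $F_0$-mass at least $cs$ for every $s\in(0,1]$. Write
$$\varepsilon mR(u)=\int_0^{\varepsilon m}e^{-T_r}\,dr,\qquad T_r=\varepsilon\,\mu\big(u-r/(\varepsilon m),\,u\big].$$
For fixed $r$, we have $ET_r\to rf_0(u)$ and $\operatorname{Var}T_r\le\varepsilon\,ET_r\to0$. The binomial generating function gives, for large $n$ and all $r\le\varepsilon m$,
$$Ee^{-T_r}\le\exp\Big\{-\frac{n(1-e^{-\varepsilon})\,cr}{\varepsilon m}\Big\}\le e^{-cr/2}.$$
By dominated convergence, $\varepsilon mR(u)\to1/f_0(u)$ in mean. So $p_n(u)\to f_0(u)$ in probability, by (3.3). A second use of dominated convergence gives
$$E\int|p_n-f_0|=2\int E(f_0-p_n)_+\to0 .$$

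**(b)** Suppose first that $f_0\le B$. With probability at least $1-B/n$, no two observations are within circular distance $n^{-3}$. On that event, (3.4) gives
$$\|P_n-F_n\|_\infty\le\frac{1+2a+3\varepsilon^{-1}\log n}{n}=o(n^{-1/2}).$$

Suppose instead that $\varepsilon$ is fixed and $\int f_0\log f_0<\infty$. Every arc of length $\delta$ has $F_0$-mass at most
$$\delta^{1/2}+\frac{2}{\log(1/\delta)}\int_{\{f_0>\delta^{-1/2}\}}f_0\log f_0=o\Big(\frac1{\log(1/\delta)}\Big).$$
For $\delta=e^{-c\sqrt n}$ with $c>0$, this is $o(n^{-1/2})$. Asymptotic equicontinuity of the empirical process then gives $\sqrt nD_n(\delta)\to0$ in probability. By (3.4), $\sqrt n\|P_n-F_n\|_\infty\le c/\varepsilon+o_P(1)$, and $c$ is arbitrary.

**(c)** We have
$$\sqrt n(P_\infty-F_n)=Z_n\circ P_n+\sqrt n(P_n-F_n).$$
The process $Z_n$ is independent of the data and converges to $\mathbb B$ in $C[0,1]$, by Theorem 3(b). By (b), both the last term and $P_n-F_0$ tend to zero uniformly, in probability. This proves the first claim.

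Since $\sqrt n\|P_\infty-P_n\|_\infty=\|Z_n\|_\infty$, the number $\sqrt n\,r_n$ is non-random and converges to the $(1-\eta)$-quantile of $\|\mathbb B\|_\infty$. By (b) and Donsker's theorem, $\sqrt n\|P_n-F_0\|_\infty$ converges in law to $\|\mathbb B\|_\infty$, whose distribution is continuous. The coverage therefore tends to $1-\eta$. ∎
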